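# Sharp limits of the oracle property under strong heteroscedasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In regression with a sparse linear mean and a sparse log-linear variance, the HIPPO procedure of Kolar and Sharpnack (2012) fits the mean, fits the variance to the residuals, and reweights once. Its oracle property is known when the variances stay within a subpolynomial range. We determine how far it extends for Gaussian designs with a fixed number of variance predictors. Let $\tau$ be the standard deviation of the log variance and $s$ the sparsity of the mean. One reweighting matches generalized least squares below $\tau^2=\log(n/s)$ and loses a polynomial factor above it. Past this point, stronger heteroscedasticity is estimated as weaker. Two reweightings attain the Fisher information bound up to $\tau^2=2\log(n/s)$, beyond which no estimator does, and they are optimal throughout the critical window. An explicit scalar recursion gives the error exponent of every iterate. It shows that no fixed number of reweightings suffices for all $\tau$.

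## 1 Introduction

The usual treatment of unequal error variances is to fit least squares, model the squared residuals, and refit with the estimated weights. In classical asymptotics one such round is as good as knowing the variances (Harvey, 1976; Jobson and Fuller, 1980). Kolar and Sharpnack (2012), henceforth KS, carried this principle to sparse high-dimensional models with a procedure called HIPPO. They stop after one round and leave the analysis of later rounds open.

A main attraction of their log-linear model is that variances can differ by orders of magnitude. Their theory, however, bounds the norm of the variance parameter, which confines all variances to the range $n^{\pm o(1)}$. We ask how far this assumption can be relaxed. The answer is a list of sharp thresholds for the variance $\tau^2$ of the log variance.

| Conclusion | Threshold for $\tau^2$ |
|---|---|
| HIPPO's variance estimate is root-$n$ normal | $\log(\sqrt n/s)$ |
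| HIPPO's variance estimate is consistent, and its mean estimate matches the oracle | $\log(n/s)$ |
| Some estimator of the mean attains the Fisher variance | $2\log(n/s)$ |
| The second-round variance estimate is consistent (within $\tau^2\le 2\log n$) | $\frac{3+\sqrt5}{2}\log(n/s)$ |

We make three contributions. First, we find the limiting behavior of every round, with all rounds computed on the same data. After $k$ rounds the fitted standard deviation of the log variance is at most $(2^k-1+o_P(1))\sqrt{2\log(n/s)}$, however large the true one is. Second, we describe how the first round fails. Just past its threshold it returns the inversion of the true parameter in the sphere of radius $\sqrt{\log(n/s)}$. Finally, we prove that the best efficiency of any estimator, relative to the Fisher bound, is $\Phi(\sqrt{2\log(n/s)}-\tau)$, and that two rounds attain it.

### 1.1 Problem Setup and Notation

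We observe independent pairs $(x_i,y_i)\in\mathbb R^p\times\mathbb R$ with
$$y_i=x_i'\beta+\eta_i,\qquad \eta_i=\sigma_i\epsilon_i,\qquad \sigma_i^2=\exp(x_i'\theta),\qquad i=1,\dots,n.$$
The supports of $\beta$ and $\theta$ are $S$ and $T$, of sizes $s$ and $t$. The predictors have covariance $\Sigma$, and $\|v\|_\Sigma^2=v'\Sigma v$. Put
$$\tau=\|\theta\|_\Sigma,\qquad L=\log(n/s),\qquad \ell=\sqrt{2\log n}.$$
The generalized least squares (GLS) oracle $\hat\beta^*$ knows $S$ and $\theta$. Given the design, its covariance on $S$ is $A_*^{-1}$, where $A_*=\sum_i\sigma_i^{-2}x_{i,S}x_{i,S}'$. We write $\Phi$ for the standard normal distribution function, $e_j$ for coordinate vectors, and $\|\cdot\|$ for the Euclidean and operator norms.

### 1.2 Related Work

The closest work is Sharpnack and Kolar (2014). They weaken the sparsity conditions of KS and again recommend a single round, but still require subpolynomial variances. Daye et al. (2012) iterate an $\ell_1$-penalized version to convergence without statistical guarantees. Zhou and Zou (2023) obtain rates and selection consistency for a cross-fitted residual regression.

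In fixed dimension, Carroll et al. (1988) study the second-order effect of the number of rounds. Chen and Shao (1993) study iteration with weights formed from within-group residuals. For noise level $|x'f|$, Baby et al. (2023) reach the minimax rate up to logarithms with $\lceil\log_2n\rceil$ rounds on fresh samples, and give a weaker upper bound for one round. Compton and Schramm (2026) treat unstructured variances. To our knowledge, neither the thresholds above nor matching bounds on the number of rounds were known for the log-linear model.

We borrow several tools. Evaluating exponential sums by counting Gaussian points comes from the random energy model (Derrida, 1981). The truncation behind our critical window is familiar for scalar sums of exponentials (Bovier et al., 2002; Ben Arous et al., 2005). Leave-one-out analysis is used in this spirit by El Karoui et al. (2013), and the notation $\prec$ is from Erdős et al. (2013). Deterministic recursions for a different reweighting algorithm appear in Kaushik et al. (2024).

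## 2 Methodology

Starting from $\hat\theta^{(0)}=0$, iterated HIPPO obtains $\hat\beta^{(k)}$ and then $\hat\theta^{(k+1)}$ by locally minimizing
$$\sum_i(y_i-x_i'\tilde\beta)^2e^{-x_i'\hat\theta^{(k)}}+2n\sum_j\mathrm{pen}_{\lambda_S}(|\tilde\beta_j|),\tag{1}$$
$$\sum_i\big\{x_i'\vartheta+(y_i-x_i'\hat\beta^{(k)})^2e^{-x_i'\vartheta}\big\}+4n\sum_j\mathrm{pen}_{\lambda_T}(|\vartheta_j|).\tag{2}$$
Here $\mathrm{pen}_\lambda$ is the SCAD penalty (Fan and Li, 2001), which has slope $\lambda$ at zero and is constant beyond $3.7\lambda$. The three stages of KS are $\hat\beta^{(0)},\hat\theta^{(1)},\hat\beta^{(1)}$. We use inverse-variance weights, as their proofs do.

The *oracle iterates* minimize (1) over vectors supported on $S$, and (2) over vectors supported on $T$, without penalties. These are the local minimizers that KS construct. By convexity, any sequence of local minimizers with the true supports and with nonzero entries beyond $3.7\lambda$ consists of oracle iterates. A lower bound for the oracle iterates therefore limits any oracle theorem of this kind. From now on $\hat\beta^{(k)}$ and $\hat\theta^{(k)}$ denote them.

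We call round $k$ *successful* if $\|\hat\theta^{(k)}-\theta\|_\Sigma=O_P(n^{-c})$ for some $c>0$ and, for every deterministic sequence of nonzero $h\in\mathbb R^s$,
$$h'(\hat\beta^{(k)}_S-\hat\beta^*_S)=o_P\big((h'A_*^{-1}h)^{1/2}\big).$$
In that case $h'(\hat\beta_S^{(k)}-\beta_S)/(h'A_*^{-1}h)^{1/2}\Rightarrow N(0,1)$.

### 2.1 A Scalar Recursion

Fix $a>0$ and $q\in(0,1)$, which will be the limits of $\tau/\ell$ and $\sqrt{2L}/\ell$. Let
$$H_m(x)=\max_{|u|\le m}(2xu-u^2).$$
This equals $x^2$ for $|x|\le m$ and $2m|x|-m^2$ otherwise. For $b,c\in[0,a]$ define
$$g(b)=q^2+H_q(b),\qquad m(b)=\min\{1,\ g(b)/(2b)\},\qquad m(0)=1,$$
$$E(b)=q^2-2g(b)+\max_{-m(b)\le u\le1}\{2(a-2b)u-u^2\},$$
$$D_b(c)=E(b)+H_{m(b)}(c)-H_1(a-c).$$
The recursion is
$$b_0=0,\qquad b_{k+1}=\Psi(b_k),\qquad \Psi(b)=\max\{c\in[0,a]:D_b(c)\le0\}.\tag{3}$$

These quantities have a direct meaning. Weights computed from $(b/a)\theta$ give a mean estimate with squared error about $n^{E(b)}$. This error inflates the residuals of the precise observations and pulls the variance fit toward zero. The noisy observations pull it toward $\theta$, and the two effects balance where $D_b(c)=0$. Observations with $x_i'\theta<-m(b)\ell\tau$ are nearly interpolated and drop out of this balance.

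## 3 Theoretical Properties of HIPPO

We use four assumptions. Proofs are in the Appendix.

*Assumption 1.* The $x_i\sim N(0,\Sigma)$ and $\epsilon_i\sim N(0,1)$ are all independent, and $\Sigma$ is positive definite.

*Assumption 2.* $s=n^{\alpha+o(1)}$ with $\alpha\in(0,1)$. We set $q=\sqrt{1-\alpha}$.

*Assumption 3.* $\tau/\ell\to a\in(0,\infty)$. We set $\gamma=\lim\tau^2/L=2a^2/q^2$.

*Assumption 4.* $t$ is fixed.

There is no restriction on $p$, on the conditioning of $\Sigma$, or on the overlap of $S$ and $T$. The first result describes every round.

**Theorem 1.** *Under Assumptions 1–4, for each fixed $k\ge0$,*
$$\|\hat\theta^{(k)}-(b_k/a)\theta\|_\Sigma=o_P(\tau),\qquad \|\hat\beta^{(k)}-\beta\|_\Sigma^2=n^{E(b_k)+o_P(1)},$$
*while $\|\hat\beta^*-\beta\|_\Sigma^2=n^{-g(a)+o_P(1)}$. Round $k+1$ is successful if $D_{b_k}(a)<0$. Moreover,*
$$\min(a,2b_k)\le b_{k+1}\le2b_k+q,$$
*with equality on the left once $b_k\ge q$. The integer $K=\min\{k:b_k=a\}$ satisfies*
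$$\log_2(1+a/q)\le K\le1+\lceil\log_2\max(1,3a/q^2)\rceil .$$
*For $k<K$ the error $\|\hat\theta^{(k)}-\theta\|_\Sigma$ diverges, and every fixed round $k>K$ is successful.*

For fixed $\alpha$ and large $a$, then, $\log_2a+O(1)$ rounds are necessary and sufficient. The next result solves the first two rounds explicitly.

**Theorem 2.** *Suppose Assumptions 1–4 hold, and let $\nu=\alpha+2a^2$.*

*(a) If $\gamma<1$, round 1 is successful. If $\nu<1/2$, then*
$$\sqrt n\,\Sigma_{TT}^{1/2}(\hat\theta_T^{(1)}-\theta_T)\Rightarrow N(0,2I_t).$$
*If $1/2<\nu\le1$, then $\|\hat\theta^{(1)}-\theta\|_\Sigma=n^{\nu-1+o_P(1)}$.*

*(b) If $\gamma>1$, then $b_1<a$ and, for some $c>0$,*
$$\|\hat\beta^{(1)}-\beta\|_\Sigma^2\big/\|\hat\beta^*-\beta\|_\Sigma^2=n^{c+o_P(1)}.$$
*For $1<\gamma\le2$ this ratio is $\exp\{(1+o_P(1))(\tau-L/\tau)^2\}$. For $\gamma>1$ and $a\le1$,*
$$\Big\|\hat\theta^{(1)}-\frac{\log(n/s)}{\|\theta\|_\Sigma^2}\,\theta\Big\|_\Sigma=o_P(\tau).\tag{4}$$

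*(c) Let $a\le1$. Round 2 is successful if $\gamma<(3+\sqrt5)/2$. The error of $\hat\theta^{(2)}$ diverges if $\gamma>(3+\sqrt5)/2$.*

The limit law in (a) is that of maximum likelihood with a known mean; the factor 2 is $\mathrm{Var}(\epsilon_i^2)$. Equation (4) is the inversion mentioned in the introduction. At $\tau^2=2L$, stopping after one round inflates the squared error by $(n/s)^{1/2+o_P(1)}$, and one more round removes this loss.

Theorem 3 of KS asserts normality with the Fisher variance $h'(\mathbb EA_*)^{-1}h$. We now show where that conclusion becomes impossible for all estimators. Consider contrasts with
$$h'\Sigma_{SS}^{-1}h=1,\qquad h'\Sigma_{SS}^{-1}(\Sigma\theta)_S=0.\tag{5}$$
The second condition is a single linear constraint, and it is vacuous when $x_{i,S}$ is uncorrelated with $x_i'\theta$. For these contrasts the Fisher variance is $1/J$, where $J=ne^{\tau^2/2}$.

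**Theorem 3.** *Suppose Assumptions 1–3 and (5) hold, and that*
$$\Phi\big(\sqrt{2\log(n/s)}-\tau\big)\to\omega\in[0,1].$$

*(a) Draw $\beta_S$ from $N(\beta^0,n^{-1}\Sigma_{SS}^{-1})$, with any center $\beta^0$. Every estimator $\tilde\mu$, even one that knows $S$, $\theta$, $\Sigma$ and $\beta^0$, satisfies*
$$\limsup_n\,\mathbb P\big(\sqrt J\,|\tilde\mu-h'\beta_S|\le x\big)\le2\Phi(x\sqrt\omega)-1\qquad\text{for all }x>0.$$

*(b) If $\omega>0$ and Assumption 4 holds, then $\sqrt J\,h'(\hat\beta_S^{(2)}-\beta_S)\Rightarrow N(0,1/\omega)$, uniformly in $\beta_S$.*

So the Fisher variance is attainable locally uniformly exactly when $\sqrt{2\log(n/s)}-\tau\to+\infty$. The prior moves each normalized contrast by only $O_P(n^{-1/2})$, so minimum-signal conditions like those of KS do not remove the obstruction. Its cause is that a fraction $1-\omega$ of the Fisher information comes from a region containing $o(s)$ observations. These constrain only $o(s)$ of the $s$ directions.

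Two further results connect the theorems to the setting of KS. The first shows that the failure of HIPPO persists for every growth rate of $t$ that they allow.

**Proposition 4.** *Suppose Assumptions 1–3 hold, $t\le\sqrt n$ and $1<\gamma\le2$. Then $\theta'\Sigma\hat\theta^{(1)}/\tau^2\to1/\gamma$ in probability.*

The second confirms, in a model allowing $p\gg n$, that the oracle iterates solve the penalized programs. It covers both the failing first round and the successful second one.

**Proposition 5.** *Suppose Assumptions 1–4 hold with $\Sigma=I$, $S\cap T=\emptyset$, $\log p=n^{o(1)}$ and $\gamma<2$. Let $\min_S|\beta_j|\ge s^{-1/2}$ and $\min_T|\theta_j|\ge c_0\tau$ for a constant $c_0>0$. Take $\lambda_S=s^{-1/2}/\log n$ and $\lambda_T=1$. For each fixed $k$, with probability tending to one, $\hat\beta^{(k)}$ and $\hat\theta^{(k+1)}$ are strict local minimizers of (1) and (2) over $\mathbb R^p$.*

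## 4 Examples

### 4.1 Example 1

Take $s=\lfloor\sqrt n\rfloor$ and $\tau^2=2\log n$. Evaluating (3) gives the following.

| Round $k$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| Fraction $b_k/a$ of $\theta$ recovered | $0$ | $1/4$ | $11/16$ | $1$ |
| Exponent of the squared error in $\beta$ | $1/2$ | $-3/8$ | $-167/128$ | $-\sqrt2$ |

HIPPO stops at squared error $n^{-3/8+o_P(1)}$. The third round attains the oracle's $n^{-\sqrt2+o_P(1)}$.

### 4.2 Example 2

The second simulation of KS has $s=9$, $n\le400$ and $\|\theta\|_\Sigma\approx3.2$. Since its linear predictor is printed as a log standard deviation, $\tau\approx6.4$. Either figure exceeds $\sqrt{2\log(400/9)}\approx2.75$.

At $n=400$ they report that $\|\hat\theta-\theta\|$ is $1.80$ after the first iteration and $1.00$ after the second, against $\|\theta\|\approx2.33$. This slow progress agrees qualitatively with Theorem 1. The comparison is only qualitative, because the sample is small and their estimates include selection error.

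## 5 Discussion

Strong heteroscedasticity limits the oracle property in two ways. At $\tau^2=\log(n/s)$ a single reweighting fails, and further rounds repair it. At $\tau^2=2\log(n/s)$ the Fisher variance itself becomes unattainable, although enough rounds still match GLS.

The bound on the number of rounds concerns the pseudolikelihood iteration, and a more robust variance fit might need fewer. Proposition 5, like the results of KS, does not say which local minimizer a solver finds. The full recursion for growing $t$, and its analogue for non-Gaussian designs, remain open.

## 6 Appendix

### 6.1 Gaussian random variables

Let $Y$ be a Gaussian vector with covariance $C$, and let $\Xi$ be an $N\times k$ standard Gaussian matrix. We use four standard facts.

**(G1)** If $\mathbb EY=0$, then $\mathbb P(\|Y\|^2>5x\operatorname{tr}C)\le e^{-x}$ for $x\ge1$.

**(G2)** For any mean, if $C\succeq C_0\succeq0$ and $C_0\neq0$, then $\mathbb P(\|Y\|^2\le\frac12\operatorname{tr}C_0)\le\exp\{-\operatorname{tr}C_0/(16\|C_0\|)\}$.

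**(G3)** Except with probability $2e^{-x^2/2}$, every unit vector $v$ satisfies $\big|\|\Xi v\|-\sqrt N\big|\le\sqrt k+x$.

**(G4)** For fixed $M\succeq0$ and an absolute constant $C_1$, except with probability $2e^{-k}$,
$$\|\Xi'M\Xi-(\operatorname{tr}M)I\|\le C_1\big(\sqrt{k\|M\|\operatorname{tr}M}+k\|M\|\big).$$

Fact (G3) is in Davidson and Szarek (2001). The others follow from Lemma 1 of Laurent and Massart (2000), using Anderson's (1955) inequality for (G2) and a $1/4$-net of the sphere for (G4).

### 6.2 Proofs and Technical Results

Throughout this subsection $b\in[0,a]$ is fixed, and $g,m,E$ stand for $g(b),m(b),E(b)$. Since $2bq\le g\le q^2+2bq$, we have $q\le m\le1$.

**Lemma 1.** *The map $\Psi$ is well defined, and $\min(a,2b)\le\Psi(b)\le2b+q$, with equality on the left if $b\ge q$. Also $\Psi(0)\ge\min(a,q^2/3)$, $E(a)=-g(a)$ and $D_a(a)=-q^2$.*

*Proof.* The function $D_b$ is continuous and strictly increasing on $[0,a]$. Consider
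$$N_b=q^2-2g+H_m(2b)=\max_{0\le u\le m}(q^2-2g+4bu-u^2).$$
For $u\ge q$ the bracket is at most $q^2-u^2$, because $2bu\le g$. For $u\le q$ it is at most $u^2-q^2$, because $g\ge q^2+2bu-u^2$. So $N_b\le0$. If $b\ge q$, then $g=2bq$ and $m=q$, which gives $N_b=0$.

If $2b\le a$, then $D_b(2b)=N_b$. If $2b>a$, then
$$D_b(a)=q^2-2g+H_m(2b-a)+H_m(a)\le N_b,$$
since $H_m$ is convex with $H_m(0)=0$, hence superadditive on $[0,\infty)$. This proves the lower bound and its equality case.

For $c>2b+q$ we have $E\ge q^2-2g+H_1(a-c)$ and $H_m(c)\ge2qc-q^2$. Hence $D_b(c)\ge2qc-2g>0$, which proves the upper bound.

Next, $D_0(c)=-q^2+H_1(a)-H_1(a-c)+H_1(c)\le-q^2+3c$ for $c\le1$. The last two identities follow from $H_{m(a)}(a)=H_q(a)$. ∎

The residuals and the variance objective will have exponents given by
$$\rho(u)=\max(2au,E)+2\min(0,g+2bu),\qquad F(c)=\max_{\|v\|\le1}\{\rho(v_1)-\|v\|^2-2c'v\},$$
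for $c,v\in\mathbb R^t$. Taking $v=0$ shows $F\ge0$.

**Lemma 2.** *The unique minimizer of $F$ is $c_*e_1$, where $c_*=\Psi(b)$. The minimum value is $H_1(a-c_*)$.*

*Proof.* On $[-1,-m]$ the function $\rho(u)-u^2-2c_*u$ has slope at least $4b+2m-2c_*\ge0$, by Lemma 1. On $[-m,1]$ we have $\rho(u)=\max(2au,E)$. Therefore
$$F(c_*e_1)=\max\{H_1(a-c_*),\,E+H_m(c_*)\}=H_1(a-c_*).$$
If $c_*<a$, the two terms are equal. The maximum is then attained both at $u_+=\min(1,a-c_*)>0$ and at $u_-=-\min(m,c_*)<0$, so for $c_1\ne c_*$,
$$F(c_1e_1)\ge F(c_*e_1)+\max_\pm\{-2(c_1-c_*)u_\pm\}>F(c_*e_1).$$
If $c_*=a$, then $F(c_1e_1)\ge H_m(a-c_1)>0=F(ae_1)$ for $c_1\ne a$.

Finally let $c=(c_1,c_\perp)$ with $c_\perp\ne0$, and let $ue_1$ attain $F(c_1e_1)$. The choice $v=(u\sqrt{1-\varepsilon^2},-\varepsilon c_\perp/\|c_\perp\|)$ gives $F(c)\ge F(c_1e_1)+2\varepsilon\|c_\perp\|-O(\varepsilon^2)$. Thus $F(c)>F(c_1e_1)$. ∎

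**Coordinates.** The oracle iterates are equivariant under invertible linear changes of $x_{i,S}$ and of $x_{i,T}$. At least $s-t$ linearly independent combinations of $x_{i,S}$ are uncorrelated with $x_{i,T}$. After whitening, we may therefore take independent standard Gaussian vectors $z_i\in\mathbb R^d$, with $d=2t$, and $\xi_i\in\mathbb R^{s-t}$ such that:

- the variance predictors $\bar z_i$ are the first $t$ coordinates of $z_i$, and $\theta=\tau e_1$;
- the mean predictors are $x_i=(Qz_i,\xi_i)\in\mathbb R^s$, where the deterministic $t\times d$ matrix $Q$ has orthonormal rows.

Both $\Sigma$-norms become Euclidean. Let $X$ have rows $x_i'$, let $P$ extract the last $s-t$ coordinates of a vector, and put $u_i=z_{i1}/\ell$.

**Counting points.** Partition $\mathbb R^d$ into unit cubes, called cells. There are $O(\ell^d)$ cells meeting the ball of radius $\ell+1$. By the Gaussian tail, Markov and Chernoff bounds, the following hold with probability tending to one:

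- all $z_i$ lie in that ball;
- each cell contains at most $\ell^{d+1}$ times its expected count;
- each cell with expected count at least $\log n$ contains at least half that count.

We condition on such a realization of $(z_i)$.

Let $G(v)$ be the set of indices in the cell containing $\ell v$. Its expected size is $n^{1-\|v\|^2+o(1)}$, uniformly for $\|v\|\le2$. Hence $|G(v)|=n^{1-\|v\|^2+o(1)}$ for fixed $\|v\|<1$, and the same holds for cells at bounded distance from that one. For continuous $f$,
$$\sum_in^{f(z_i/\ell)}\le n^{1+\max_{\|v\|\le1}\{f(v)-\|v\|^2\}+o(1)}.\tag{6}$$
This remains true when the sum and the maximum are restricted to a closed half-space meeting the open unit ball.

**Domination.** Fix a deterministic $\varepsilon_n\to0$ and let $\mathcal B=\{\vartheta\in\mathbb R^t:\|\vartheta/\ell-be_1\|\le\varepsilon_n\}$. For $\vartheta\in\mathcal B$, uniformly in $i$,
$$w_i:=e^{-\bar z_i'\vartheta}=n^{-2bu_i+o(1)},\qquad\sigma_i^2=n^{2au_i+o(1)}.$$
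Put $W=\operatorname{diag}(w_i)$, $\kappa=n^g$ and $R=\lceil\log^2n\rceil$. For a deterministic index set $I$ with $|I|\le R+1$, define
$$A_I=\sum_{i\notin I}w_ix_ix_i',\qquad\delta_I=A_I^{-1}\sum_{i\notin I}w_ix_i\eta_i.$$
Then $\delta=\delta_\emptyset$ is the weighted least squares error, and $r=\eta-X\delta$ is the residual vector. We write $A=A_\emptyset$.

An event is *overwhelming* if its conditional probability is $1-O(n^{-C})$ for every $C$, uniformly in the realization of $(z_i)$, in $\vartheta\in\mathcal B$ and in all indices. Write $U\prec V$ if $U\le n^\varepsilon V$ is overwhelming for every $\varepsilon>0$. Write $U\approx V$ if $U\prec V$ and $V\prec U$. Polynomially many such bounds hold simultaneously.

**Lemma 3.** *For fixed $\|v\|<q$ there is an index set $G^+(v)$, on which $\|z_i-\ell v\|=O(1)$, such that*
$$\lambda_{\min}\Big(\sum_{i\in G^+(v)\setminus I}x_ix_i'\Big)\succ n^{1-\|v\|^2}.$$

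*Proof.* Take the cells containing $\ell v$ and $\ell v+4d\,e_j$ for $j\le d$. After deleting $I$ they contain $N=n^{1-\|v\|^2+o(1)}$ points, and $s/N\to0$.

Any unit $y\in\mathbb R^d$ has a coordinate with $|y_j|\ge d^{-1/2}$. Then $|y'z|\ge2\sqrt d$ at one of the points $\ell v$ and $\ell v+4d\,e_j$, so $|y'z|\ge1$ on that point's whole cell. The matrix with rows $(Qz_i)'$ therefore has smallest squared singular value at least $Nn^{-o(1)}$.

Let $\Pi$ project onto its $t$-dimensional column space, and let $\Xi$ have the corresponding rows $\xi_i'$. By (G3), it is overwhelming that $\Xi$ has smallest singular value at least $\sqrt N/2$ and that $\|\Pi\Xi\|\le3\sqrt s$. The cosine of the angle between the two column spaces is then at most $6\sqrt{s/N}\le1/2$, which proves the claim. ∎

**Lemma 4.** *We have $\|A_I^{-1}\|\prec1/(s\kappa)$. For $i\in I$,*
$$x_i'A_I^{-1}x_i\approx1/\kappa,\qquad\|A_I^{-1}x_i\|^2\approx\|PA_I^{-1}x_i\|^2\approx1/(s\kappa^2).$$

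*Proof.* Lemma 3 with $v=-ue_1$, $0\le u<q$, gives $\lambda_{\min}(A_I)\succ n^{1-u^2+2bu}$. The supremum of this exponent is $1+H_q(b)=\alpha+g$. This proves the first claim. All the upper bounds follow, because $\|x_i\|^2\prec s$.

For the lower bounds fix $q'\in(q,1)$. By (6), only $o(s)$ rows have $u_j<-q'$. The other rows contribute to $PA_IP'$ a matrix of trace $\prec s\,n^{1+H_{q'}(b)}$. At most $s/4$ eigenvalues of that matrix exceed $4/s$ times its trace. By interlacing, $PA_IP'$ has at least $s/2$ eigenvalues that are $\prec n^{1+H_{q'}(b)}$.

Let $q'\downarrow q$, and use $B:=PA_I^{-1}P'\succeq(PA_IP')^{-1}$. It follows that at least $s/2$ eigenvalues of $B$ are $\succ1/(s\kappa)$.

The vector $\xi_i$ is independent of $A_I$. Given $A_I$, the vector $PA_I^{-1}x_i$ is Gaussian with covariance $B^2$. The vector $A_I^{-1/2}x_i$ is Gaussian with a covariance whose nonzero eigenvalues are those of $B$. Fact (G2) gives both lower bounds. ∎

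**Lemma 5.** *The following hold simultaneously for all $\vartheta\in\mathcal B$.*

*(a) $\|\delta\|^2\approx n^E$.*

*(b) $r_i^2\prec n^{\rho(u_i)}$ for all $i$.*

*(c) $\sum_{i\in G(v)}r_i^2\succ n^{1-\|v\|^2+\rho(v_1)}$ for each fixed $\|v\|<1$.*

*(d) If $D_b(a)\le0$, then $\Delta:=\sum_i(x_i'\delta)^2/\sigma_i^2\prec s+n^{1+D_b(a)}$.*

*Proof.* We first take $\vartheta$ deterministic.

(a) We prove more generally that for $|I|\le R$,
$$\|\delta_I\|^2\approx\|P\delta_I\|^2\approx n^E.\tag{7}$$
Write $\delta_I=\sum_{i\notin I}\sigma_i\epsilon_if_i$ with $f_i=w_iA_I^{-1}x_i$. With $I'=I\cup\{i\}$, the Sherman–Morrison formula gives $f_i=w_iA_{I'}^{-1}x_i/(1+w_ix_i'A_{I'}^{-1}x_i)$. By Lemma 4,
$$\|f_i\|^2\approx\|Pf_i\|^2\approx s^{-1}\min(1,w_i/\kappa)^2.$$
By (G1) and (6), $\|\delta_I\|^2$ is dominated by $n$ to the power
$$\max_{|u|\le1}\{q^2-u^2+2au+2\min(0,-2bu-g)\}.$$
The bracket increases on $[-1,-m]$, and its maximum on $[-m,1]$ is $E$.

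For the lower bound fix $u\in(-m,1)$, and let $G=G(ue_1)\setminus I$ and $N=|G|$. Given $X$, the covariance of $P\delta_I$ is at least $C_0=\sum_{i\in G}\sigma_i^2(Pf_i)(Pf_i)'$. The rows $X_G$ satisfy $\|X_G\|^2\prec N+s$ by (G3). Hence
$$\operatorname{tr}C_0\succ\frac{N\,n^{2(a-2b)u}}{s\kappa^2},\qquad\|C_0\|\prec\frac{(N+s)\,n^{2(a-2b)u}}{s^2\kappa^2}.$$
The ratio of these is $\succ\min(N,s)$, a positive power of $n$. So (G2) gives $\|P\delta_I\|^2\succ n^{q^2-2g+2(a-2b)u-u^2}$. Taking the supremum over $u$ proves (7).

(b) Note that $n^{\rho(u_i)}\approx(\sigma_i^2+n^E)/(1+w_i/\kappa)^2$. Let $X_I,W_I,\eta_I,r_I$ denote restrictions to the rows in $I$. The normal equations give $A_I(\delta-\delta_I)=X_I'W_Ir_I$, and therefore
$$\eta_I-X_I\delta_I=(\mathrm{Id}+X_IA_I^{-1}X_I'W_I)\,r_I.\tag{8}$$
For $I=\{i\}$ this reads
$$r_i=\frac{\eta_i-x_i'\delta_{\{i\}}}{1+\lambda_i},\qquad\lambda_i=w_ix_i'A_{\{i\}}^{-1}x_i\approx w_i/\kappa.\tag{9}$$
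Since $\xi_i$ is independent of $\delta_{\{i\}}$ and $\|z_i\|\le\ell+1$, we have $|x_i'\delta_{\{i\}}|\prec\|\delta_{\{i\}}\|$. Now apply (7).

(c) Split $G(v)$ into blocks $I$ of size $R$, discarding any remainder. Given the rows outside $I$, the left side of (8) has independent Gaussian entries with variances $\sigma_i^2+\|P\delta_I\|^2$. By (7) and (G2), its squared norm is $\succ R(n^{2av_1}+n^E)$. By Lemma 4, the matrix on the right has norm $\prec1+n^{-2bv_1}/\kappa$. Thus $\|r_I\|^2\succ Rn^{\rho(v_1)}$, and we sum over blocks.

(d) By (9), $x_i'\delta=(\lambda_i\eta_i+x_i'\delta_{\{i\}})/(1+\lambda_i)$. The numbers $\lambda_i/(1+\lambda_i)$ are the leverages, which lie in $[0,1]$ and sum to $s$. So the first terms contribute $\prec s$ to $\Delta$. By (6), the second terms contribute an exponent of at most
$$1+E+\max_{|u|\le1}\{2\min(0,g+2bu)-2au-u^2\}.$$
Here $a=\Psi(b)\le2b+m$, so the bracket increases on $[-1,-m]$. Its maximum is therefore $H_m(a)$, as required.

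*Uniformity.* It is overwhelming that $\lambda_{\min}(X'X)\ge1$ and $\|X\|,\|\epsilon\|\le n$. All $w_i^{\pm1}$ and $\sigma_i^{\pm1}$ are polynomially bounded. On this event the derivative
$$\partial\delta/\partial\vartheta_j=-A^{-1}X'W\operatorname{diag}(z_{1j},\dots,z_{nj})\,r$$
is polynomially bounded on $\mathcal B$. The right sides in (a)–(d) do not depend on $\vartheta$ and exceed a fixed negative power of $n$. It therefore suffices to have the bounds on a net of $\mathcal B$ with mesh $n^{-C}$, for a large constant $C$. Since $t$ is fixed, such a net has polynomial size, and a union bound finishes the proof. ∎

Because Lemma 5 holds simultaneously over $\mathcal B$, it applies to weights estimated from the same data.

### 6.3 Proof of Theorem 1

*The recursion.* Suppose $\hat\theta^{(k)}/\ell\to be_1$ in probability, with $b=b_k$. This is true for $k=0$. Choose $\varepsilon_n\to0$ slowly enough that $\hat\theta^{(k)}\in\mathcal B$ with probability tending to one. Lemma 5(a) gives the error of $\hat\beta^{(k)}$. With $b=a$ and $\vartheta=\theta$, it also gives the error of $\hat\beta^*$.

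The next variance step minimizes the convex function
$$\mathcal L(\vartheta)=\sum_i\bar z_i'\vartheta+\sum_ir_i^2e^{-\bar z_i'\vartheta}.$$
For fixed $c\in\mathbb R^t$, Lemma 5(b,c) and (6) give
$$\log_n\sum_ir_i^2e^{-\ell\bar z_i'c}\to1+F(c)\quad\text{in probability}.$$
The left side is 3-Lipschitz in $c$ for large $n$, so the convergence is uniform on compact sets. On such sets the linear term of $\mathcal L(\ell c)$ is $O_P(\ell\sqrt n)$, which is negligible because $F\ge0$.

Fix any sphere centered at $b_{k+1}e_1$. By Lemma 2, with probability tending to one, $\mathcal L(\ell c)$ is larger everywhere on the sphere than at its center. By convexity a minimizer exists, and all minimizers lie inside the sphere. This completes the induction.

*Success for the variance.* Suppose $D_b(a)<0$, and put $\tilde\epsilon_i=r_i/\sigma_i$. By Lemma 5(d), for some $c>0$,
$$\sum_i|\tilde\epsilon_i^2-\epsilon_i^2|\le\Delta+2\|\epsilon\|\sqrt\Delta=O_P(n^{1-c}).$$
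Uniformly for $\|v\|\le\ell^{-2}$, the Hessian of $\mathcal L$ at $\theta+v$ is therefore
$$\sum_i\tilde\epsilon_i^2e^{-\bar z_i'v}\bar z_i\bar z_i'=n(I_t+o_P(1)).$$
The gradient at $\theta$ is $\sum_i(1-\tilde\epsilon_i^2)\bar z_i=O_P(\sqrt n+\ell n^{1-c})$. By convexity the minimizer lies in this ball, and
$$\hat\theta^{(k+1)}-\theta=(I_t+o_P(1))\,n^{-1}\sum_i(\tilde\epsilon_i^2-1)\bar z_i.\tag{10}$$
In particular $\|\hat\theta^{(k+1)}-\theta\|\le n^{-c'}$ with probability tending to one, for some $c'>0$.

*Success for the mean.* Take a deterministic $\vartheta$ with $\|\vartheta-\theta\|\le n^{-c'}$. Let $W_*$ and $r_*$ be the GLS weights and residuals. Then $W=W_*(\mathrm{Id}+U)$, with $U$ diagonal and $\|U\|=O(\ell n^{-c'})$. Since $X'W_*r_*=0$,
$$\delta(\vartheta)-\delta(\theta)=A^{-1}X'W_*Ur_*.$$
Given the design, $r_*$ is centered Gaussian with covariance at most $W_*^{-1}$. Also $A\succeq A_*/2$. So $h'(\delta(\vartheta)-\delta(\theta))$ is centered Gaussian with variance at most $4\|U\|^2h'A_*^{-1}h$.

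The net argument of Lemma 5 applies, because $h'A_*^{-1}h\ge n^{-C}\|h\|^2$ is overwhelming for some $C$. It gives
$$|h'(\delta(\vartheta)-\delta(\theta))|\prec n^{-c'}(h'A_*^{-1}h)^{1/2}$$
simultaneously over the ball. Hence round $k+1$ is successful.

*Counting rounds.* Lemma 1 gives $\min(a,2^{k-1}q^2/3)\le b_k\le(2^k-1)q$ for $k\ge1$, and the bounds on $K$ follow. For $k<K$ the variance error is $(1-b_k/a+o_P(1))\tau$, which diverges. For $k>K$ we have $D_{b_{k-1}}(a)=D_a(a)<0$. ∎

### 6.4 Proof of Theorem 2

(a) The quantity $D_0(a)=2H_1(a)-q^2$ has the sign of $\gamma-1$. So round 1 is successful when $\gamma<1$.

Now let $\gamma\le1$, or equivalently $\nu\le1$, and take $\vartheta=0$. We claim that
$$V=\sum_i(\tilde\epsilon_i^2-\epsilon_i^2)\bar z_i\quad\text{satisfies}\quad\|V\|=n^{\nu+o_P(1)}.$$
Let $M=\operatorname{diag}(\sigma_i)^{-1}X(X'X)^{-1}X'\operatorname{diag}(\sigma_i)$. Then $\tilde\epsilon=\epsilon-M\epsilon$, and
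$$V=\sum_i(M\epsilon)_i^2\bar z_i-2\sum_i\epsilon_i(M\epsilon)_i\bar z_i.$$
Lemma 5(d) gives $\|M\epsilon\|^2=\Delta\prec n^\nu$. By the Paley–Zygmund inequality, $\|M\epsilon\|^2\ge\|M\|_F^2/2$ with probability at least $1/12$ given the design. Hence $\|M\|_F^2\prec n^\nu$ as well.

Each coordinate of the second sum is a quadratic form in $\epsilon$. Its conditional mean is $O(\ell s)$, since the diagonal of $M$ consists of the leverages. Its conditional standard deviation is $O(\ell\|M\|_F)$. Both are polynomially smaller than $n^\nu$.

The first sum has norm $\prec n^\nu$. In its first coordinate, the rows with $z_{i1}>0$ have $\sigma_i\ge1$, so they contribute at most $2\ell\|X\delta\|^2\prec n^{1+E(0)}=n^{\alpha+a^2}$. All other rows contribute nonpositive terms. By Lemma 3 and Lemma 5(a), the rows in $G^+(-ae_1)$ contribute in absolute value
$$\succ n^{2a^2}\,n^{1-a^2}\,\|\delta\|^2\approx n^\nu.$$
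This proves the claim.

For $\nu<1$, both conclusions follow from (10) and $n^{-1/2}\sum_i(\epsilon_i^2-1)\bar z_i\Rightarrow N(0,2I_t)$. For $\nu=1$, the gradient at $\theta$ has norm $n^{1+o_P(1)}$, and the Hessian has norm $\prec n$ within distance $\ell^{-2}$ of $\theta$. So the error is at least $n^{-o_P(1)}$. It is $o_P(\ell)$ by Theorem 1.

(b) For $\gamma>1$, the value $b_1<a$ solves $D_0(b_1)=0$. If $a\le1$, then $D_0(c)=2ac-q^2$. Thus $b_1=q^2/(2a)=a/\gamma$, which gives (4).

For any $a$, superadditivity gives $D_0(c)\ge2H_1(c)-q^2$. So $b_1\le q/\sqrt2$, and
$$E(b_1)=H_1(a-2b_1)-2b_1^2-q^2.$$
If $a\le q$, that is $\gamma\le2$, then $E(b_1)+g(a)=2(a-b_1)^2$. This is the stated ratio, because $\ell(a-b_1)\sim\tau-L/\tau$. If $a>q$, then $E(b_1)+g(a)\ge2aq-2q^2>0$.

(c) If $\gamma\le1$, then $K=1$ and round 2 is successful. If $\gamma>1$ and $a\le1$, then $m(b_1)=\min(1,a+b_1/2)\ge a$. Therefore
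$$D_{b_1}(a)=2(a-b_1)^2-q^2=q^2(\gamma-3+1/\gamma).$$
On $\gamma>1$ this changes sign exactly at $(3+\sqrt5)/2$. Theorem 1 finishes the proof. ∎

### 6.5 Proof of Theorem 3

In this proof $z_i$ is the scalar $x_i'\theta/\tau$, we set $w_i=e^{-\tau z_i}$, and we do not condition on the $z_i$. By (5) we can whiten the mean predictors to $(\zeta_i,\xi_i)\in\mathbb R\times\mathbb R^{s-1}$, with $\xi_i$ independent of $(\zeta_i,z_i)$, so that the contrast is a unit vector $f$ in the $\xi$ block. The matrix $\mathbb EA_*$ is block diagonal with $\xi$ block $JI$. This confirms that the Fisher variance is $1/J$.

For $r\le\sqrt{2L}$ let $Y(r)=\sum_iw_i\mathbf 1\{z_i\ge-r\}$. Then $\mathbb EY(r)=J\Phi(r-\tau)$. Each summand is at most $e^{\tau r}$, and
$$se^{\tau r}/J=\exp(\tau r-\tau^2/2-L)\le\exp(r^2/2-L).\tag{11}$$
For $0\le r\le\sqrt{2L}$ this gives $\operatorname{Var}Y(r)\le J^2/s$, so $Y(r)/J=\Phi(r-\tau)+o_P(1)$. The same limit holds if the summands are multiplied by independent $\chi_1^2$ variables.

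(a) Call row $i$ heavy if $z_i<-\sqrt{2L}$. The expected number of heavy rows is at most $s/\sqrt{4\pi L}=o(s)$. Within the $\xi$ block, let $v$ be the projection of $f$ onto the orthogonal complement of the heavy $\xi_i$. By rotational invariance, $f'v=\|v\|^2\to1$ in probability.

Heavy rows contribute nothing to $v'A_*v$. Given all the $z_i$ and the heavy $\xi_i$, the remaining $\xi_i'v$ are independent $N(0,\|v\|^2)$. Thus $v'A_*v/J\to\omega$ in probability.

The posterior of the contrast is Gaussian with variance $V_n=f'(A_*+nI)^{-1}f$. By Cauchy–Schwarz and $n/J\to0$,
$$\frac1{JV_n}\le\frac{v'(A_*+nI)v}{J(f'v)^2}=\omega+o_P(1).\tag{12}$$
Every interval of half-length $x/\sqrt J$ has posterior probability at most $2\Phi(x/\sqrt{JV_n})-1$. Taking expectations proves (a).

(b) We show that $Jf'A_*^{-1}f\to1/\omega$ in probability. One inequality follows from (12), since $f'A_*^{-1}f\ge V_n$.

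For the other, fix $\varepsilon\in(0,\omega)$ and let $r=\sqrt{2L}-\varepsilon$. Deleting the rows with $z_i<-r$ can only increase $A_*^{-1}$. Let $W_r$ hold the remaining weights. The $\xi$ block of the new inverse is $(\Xi'M\Xi)^{-1}$, where
$$M=W_r^{1/2}(\mathrm{Id}-\Pi)W_r^{1/2}$$
and $\Pi$ projects onto $W_r^{1/2}\zeta$. The matrix $M$ does not depend on $\Xi$. By (11), $s\|M\|=o(J)$ and $\operatorname{tr}M=Y(r)-o(J)$. Fact (G4) now gives
$$(Jf'A_*^{-1}f)^{-1}\ge\Phi(r-\tau)-o_P(1)\ge\omega-\varepsilon-o_P(1).$$
Letting $\varepsilon\downarrow0$ shows that GLS has the limit law in (b).

Finally, $\omega>0$ forces $\gamma\le2$ and $a\le q<1$. So round 2 is successful by Theorem 2(c), and it has the same limit law. The errors of the oracle iterates do not depend on $\beta_S$, which gives uniformity. ∎

### 6.6 Proof of Proposition 4

The least squares residuals depend only on $(x_{i,S},x_i'\theta,\epsilon_i)$. So Section 6.2 applies to them with $b=0$ and with $z_{i1}$ as the only variance predictor. Write the full whitened variance predictor as $(z_{i1},\chi_i)$, with $\chi_i\sim N(0,I_{t-1})$ independent of $z_{i1}$. Write $\vartheta=(\ell c,v)$ accordingly.

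Here $b_1=a/\gamma$. The two maximizers in Lemma 2 are $u_+=a-b_1$ and $u_-=-b_1$, and both satisfy $u_\pm^2<1/2$. Each slab $\{i:|z_{i1}-\ell u_\pm|\le1\}$ therefore contains $n^{1-u_\pm^2+o(1)}$ points, which is polynomially more than $t$.

For fixed $\varepsilon>0$, both of the following hold with probability tending to one.

- For every $v$, at least a third of each slab satisfies $\chi_i'v\le-\|v\|/4$. This is the Vapnik–Chervonenkis uniform law for half-spaces, applied given the $z_{i1}$, since $\Phi(-1/4)>0.4$.
- At least nine tenths of each slab satisfies $r_i^2\ge n^{\rho(u_i)-\varepsilon}$. Indeed, the numerator in (9) is conditionally Gaussian with variance $\succ n^{\rho(u_i)}$, and $\lambda_i\prec n^{-q^2}$. Each index thus fails with probability $o(1)$, and Markov's inequality applies.

Put $F_*=(a-b_1)^2>0$. Uniformly over bounded $c$ and all $v$, we obtain
$$\sum_ir_i^2e^{-\ell cz_{i1}-\chi_i'v}\ge e^{\|v\|/4}\,n^{1+F_*+\max_\pm\{-2(c-b_1)u_\pm\}-2\varepsilon}.$$
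The sum of the variance predictors has norm $O_P(n^{3/4})$. So, with probability tending to one, the linear term of $\mathcal L$ is at most $n(1+\|v\|)$ in absolute value. Also $\mathcal L(\ell b_1,0)=n^{1+F_*+o_P(1)}$.

Fix $\varepsilon_0>0$ and take $\varepsilon$ sufficiently small. Then $\mathcal L$ is coercive on the strip $|c-b_1|\le\varepsilon_0$, and on the boundary of the strip it exceeds $\mathcal L(\ell b_1,0)$. By convexity all its minimizers lie in the strip. Hence $\theta'\Sigma\hat\theta^{(1)}/\tau^2\to b_1/a=1/\gamma$. ∎

### 6.7 Proof of Proposition 5

We return to the original coordinates and put $b=b_k$ and $c=b_{k+1}$. All statements hold with probability tending to one. Since $a<q$,
$$g=q^2+b^2,\qquad E=(a-2b)^2-2b^2-q^2\le a^2-q^2<0.$$

*On the supports.* The law of $\delta$ is rotation invariant, so $\|\delta\|_\infty\le n^{E/2+o(1)}s^{-1/2}=o(s^{-1/2})$. Also $\min_T|\hat\theta_j^{(k+1)}|\to\infty$ by Theorem 1. Both penalties are therefore locally constant in the support coordinates.

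Both losses are strictly convex in those coordinates. For (2), this holds because Lemma 5(b,c) gives more than $t$ nonzero residuals and the predictors are in general position.

*Off the supports.* Put $\psi_i=1-r_i^2\exp(-x_i'\hat\theta^{(k+1)})$. It remains to show that the penalty slopes at zero strictly dominate the gradients:
$$\max_{j\notin S}\Big|\sum_iw_ir_ix_{ij}\Big|<n\lambda_S,\qquad\max_{j\notin T}\Big|\sum_i\psi_ix_{ij}\Big|<4n.$$
Changing the sign of $(x_{i,S},\epsilon_i)$ for one $i$ preserves the law of the data and all oracle iterates, and changes the sign of $r_i$. Changing the sign of $x_{ij}$ for $j\notin S\cup T$ preserves the law, the iterates and the residuals. So the terms of each sum above have independent uniform signs given their magnitudes. By Hoeffding's inequality and $\log p=n^{o(1)}$, the two maxima are at most $n^{o(1)}\|Wr\|$ and $n^{o(1)}\|\psi\|$.

Lemma 5(b) gives $w_i^2r_i^2\prec w_i^2\sigma_i^2+n^E\kappa w_i$. By (6),
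$$\|Wr\|^2\prec n^{1+(a-2b)^2}\le n^{1+a^2}.$$
This is polynomially smaller than $(n\lambda_S)^2=n^{1+q^2+o(1)}$.

Likewise,
$$\|\psi\|^2\prec n^{1+H_1(2(a-c))}+n^{1+2E+H_1(2c)},$$
and we need both exponents to be below 2. If $c=a$, the first is 1. In that case $E\le-a^2$, so the second is at most $1+\max_{|u|\le1}\{u^2-2(u-a)^2\}<2$.

If $c<a$, then the proof of Theorem 2 shows that $b=0$, $1<\gamma<2$ and $c=a/\gamma$. The first exponent is then at most $1+a^2<2$. The second is at most $1+q^2(\gamma-2+2/\gamma)\le1+q^2<2$. ∎
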